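# Logarithmic Regret of a Recency-Based Sensing Policy: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—Oksanen, Koivunen and Poor state that the index policy with confidence term $\sqrt{\ln(t/\tau)}$, where $\tau$ is the latest sensing time of a band, has expected weak regret $O(\log t)$ for independent or Markovian rewards in $[0,1]$. We show that this statement is false: with two Bernoulli bands the expected regret can grow almost as fast as $\sqrt t$. We then give a short proof of a corrected theorem for the confidence term $\sqrt{\alpha\ln(t/\tau)}$. For independent rewards the regret is logarithmic almost surely for every $\alpha>0$, and it is logarithmic in expectation on all instances if and only if $\alpha\ge2$. For restless finite-state Markovian rewards both kinds of bound hold when batch means replace the sample mean, the expected one for sufficiently large $\alpha$. For the unmodified policy with restless rewards we obtain only a conditional result.

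## I. INTRODUCTION

A cognitive radio must repeatedly choose a frequency band to sense without knowing which band offers the best data rate. This is a multi-armed bandit problem. It is restless, since a band keeps evolving while it is not observed. A policy is judged by its weak regret, which is its loss relative to always using a band of highest stationary mean.

Oksanen, Koivunen and Poor [1] proposed a policy that explores a band according to how long it has been left alone. Their main theorem is that its expected weak regret is $O(\log t)$, both for bounded independent and identically distributed (i.i.d.) rewards and for finite-state Markovian rewards.

That theorem cannot be proved as stated, because it has a counterexample that belongs to both reward models (Theorem 3). We prove the following instead.

- For i.i.d. rewards the original policy has logarithmic regret almost surely, with the constant predicted in [1]. The claim about expected regret becomes true once the rewards are scaled into $[0,1/\sqrt2]$, and no longer interval will do (Theorems 1 and 3).
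- For restless Markovian rewards the corresponding statements hold with batch means and a scaling that depends on the mixing of the chains (Theorem 2).

The proof for i.i.d. rewards consists of two deterministic lemmas and one supermartingale. The Markovian case reuses the two lemmas and needs no spectral concentration inequality.

Section II reviews earlier work, and Sections III and IV define the model and the policy. Section V proves the upper bounds, Section VI gives the counterexample, and Section VII concludes.

## II. RELATED WORK

In [1] it is argued that the mean of the $k$th sensing time $z_{n,k}$ of a suboptimal band grows exponentially in $k$. This mean is then identified with the horizon $t$. However, the expected number of sensings is $\sum_k \mathrm P\{z_{n,k}\le t\}$, which a lower bound on $\mathrm E[z_{n,k}]$ does not control.

In [2] the policy was extended to a class of confidence terms and, for two-state chains, modified to use the regenerative cycles of [3]. Section IV-C of [2] reasons along sample paths with the strong law of large numbers. The upper half of our Lemma 1 is that argument. Theorem 1 of [2] is stated for expected regret and includes the confidence term of [1], so our counterexample applies to it too. We know of no valid earlier proof of an expected regret bound for this policy.

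Almost sure regret laws for other index policies appear in [4] and [5]. In [6] a change of measure was used to show that underestimating the best arm produces heavy regret tails. Our counterexample follows that method. In [7] it was shown that adaptive sampling can bias the sample mean of a restless arm, and long batches were used as a remedy. We borrow this idea, although our batches need not occupy consecutive slots.

Comparing indices with a level just below the best mean is standard [8]. The identity in Lemma 3 is a variant of Elliott's telescoping proof [9] of Hardy's inequality [10], and the counterexample uses the classical near-extremal sequence $k^{-1/2}$ of that inequality. Combining a deterministic inequality with a martingale bound is a method developed in [11].

## III. PROBLEM FORMULATION

### A. System Model

There are $N$ mutually independent bands with rewards in $[0,1]$, and one band is sensed in each slot. Let $z_{n,k}$ be the slot of the $k$th sensing of band $n$, and let $X_{n,k}$ be the reward then observed. Write $\bar X_{n,k}$ for the average of $X_{n,1},\dots,X_{n,k}$.

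In the *independent model* the rewards of band $n$ are i.i.d. with mean $\mu_n$. As usual [8, Sec. 4.6], we regard the sequences $(X_{n,k})_{k\ge1}$ as independent i.i.d. sequences drawn in advance.

In the *Markovian model* the reward of band $n$ in slot $t$ is $r_n(S_n(t))$. Here $S_n$ is an irreducible aperiodic finite-state chain with transition matrix $P_n$, which moves in every slot. The stationary mean reward is $\mu_n$.

### B. Objective

Fix a band $n^*$ of largest mean $\mu^*$ and put $\Delta_n=\mu^*-\mu_n$. We assume that some $\Delta_n$ is positive, since otherwise there is no regret. If $T_n(t)$ counts the sensings of band $n$ in slots $1,\dots,t$, the weak regret is

$$R(t)=\sum_{n}\Delta_nT_n(t).$$

The claim of [1] is that $\mathrm E[R(t)]=O(\log t)$.

## IV. THE POLICY

Fix $\alpha>0$. The first $N$ slots are used to sense every band once. Afterwards a band of largest index is sensed, with ties broken by a fixed rule. The index is

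$$I_n(t)=Y_{n,k}+\sqrt{\alpha\ln(t/z_{n,k})},\qquad z_{n,k}<t\le z_{n,k+1},\tag{1}$$

where $Y_{n,k}\in[0,1]$ is the estimate of $\mu_n$ after $k$ sensings. Except in Theorem 2, the estimate is the sample mean $\bar X_{n,k}$. The policy of [1] is then the case $\alpha=1$.

Multiplying the rewards by $b$ and $\alpha$ by $b^2$ changes no decision. Choosing $\alpha$ is therefore the same as choosing the scale of the rewards.

## V. REGRET ANALYSIS

Our goal is the limit

$$\lim_{t\to\infty}\frac{R(t)}{\ln t}=\sum_{n:\Delta_n>0}\frac{\alpha}{\Delta_n}.\tag{2}$$

Intuitively, a band whose estimate trails by $d$ waits until the clock has been multiplied by $e^{d^2/\alpha}$. For suboptimal bands this gives (2). But the best band also waits when it is underestimated, and these waiting factors multiply. The expected regret depends on whether their product, called $e^H$ below, is integrable.

We use Hoeffding's lemma [12]: a centered variable $\xi$ confined to an interval of length $b$ satisfies $\mathrm E[e^{\lambda\xi}]\le e^{\lambda^2b^2/8}$. Iterating it gives the Hoeffding–Azuma inequality: a sum of $m$ martingale differences, each conditionally confined to an interval of length $b$, is at least $mu\ge0$ with probability at most $e^{-2mu^2/b^2}$. We write $x_+=\max(x,0)$.

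### A. Two Deterministic Lemmas

In this subsection the $Y_{n,k}$ are arbitrary numbers in $[0,1]$.

**Lemma 1.** *Every band is sensed infinitely often. If $Y_{n,k}\to\mu_n$ for every $n$, then (2) holds.*

*Proof:* Among any $N+1$ consecutive slots some band is sensed twice. Every such window therefore contains a slot $s$ in which the winner's confidence term is at most $\sqrt{\alpha\ln(s/(s-N))}=o(1)$. Call such a slot *quiet*. The index of an abandoned band would tend to infinity and exceed the winning index in a quiet slot. This proves the first claim.

Now suppose that the estimates converge, and let $\Delta_n>0$. The winning index is always at least $\mu^*-o(1)$, so

$$\alpha\ln(z_{n,k+1}/z_{n,k})\ge\Delta_n^2-o(1).$$

In particular, for large $k$ there is a quiet slot $s>z_{n,k}$ in $[z_{n,k+1}-N,\,z_{n,k+1}]$. There $I_n(s)\le\mu^*+o(1)$, which gives the matching upper bound $\Delta_n^2+o(1)$. Summing over $k$ yields $\alpha\ln z_{n,k}\sim k\Delta_n^2$, and hence $T_n(t)\sim\alpha\Delta_n^{-2}\ln t$. ∎

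Fix $\epsilon>0$ such that every positive gap $\Delta_n$ is at least $3\epsilon$. Let $K$ be the least positive integer such that $|Y_{n,k}-\mu_n|\le\epsilon$ for all $n$ and all $k>K$. Put

$$H=\frac1\alpha\sum_{k\ge1}(\mu^*-\epsilon-Y_{n^*,k})_+^2 .$$

**Lemma 2.** *If $K<\infty$, then for all $t\ge1$*

$$R(t)\le2e^HB(t),\qquad\text{where }B(t)=N\big(K+1+\alpha\epsilon^{-2}\ln t\big).$$

*Proof:* Call a slot *low* if it comes after slot $N$ and all indices in it are below $\mu^*-\epsilon$. Call all other slots *normal*.

If $\Delta_n>0$, $k>K$ and slot $z_{n,k+1}$ is normal, then (1) gives $\alpha\ln(z_{n,k+1}/z_{n,k})\ge\epsilon^2$. Each suboptimal band thus occupies at most $B(t)/N$ normal slots up to time $t$. If there is no low slot up to time $t$, we are done.

Otherwise let $s\le t$ be the last low slot. In slot $s$ each optimal band has an estimate below $\mu^*-\epsilon$, so it has been sensed at most $K$ times. Hence the number $q$ of normal slots up to $s$ is at most $B(t)$. Now split the product

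$$s=\prod_{u=2}^s\frac u{u-1}$$

between normal and low slots.

- Slot 1 is normal and the factors decrease in $u$, so the normal slots contribute at most $\prod_{u=2}^q u/(u-1)=q$.
- A low slot $u\in(z_{n^*,k},z_{n^*,k+1}]$ satisfies $\alpha\ln(u/z_{n^*,k})\le(\mu^*-\epsilon-Y_{n^*,k})_+^2$. Telescoping within each such interval shows that the low slots contribute at most $e^H$ in total.

Thus $s\le e^HB(t)$, and $R(t)\le s+B(t)\le2e^HB(t)$. ∎

Suppose that the estimates converge to the means almost surely and that

$$\mathrm E[Ke^H]<\infty.\tag{3}$$

Then Lemma 2 gives $\mathrm E[R(t)]\le C(1+\ln t)$ for all $t$, with $C$ depending on the instance. By Lemma 1 and dominated convergence, (2) also holds with $\mathrm E[R(t)]$ in place of $R(t)$. We then say that (2) holds *in expectation*.

### B. Independent Rewards

**Theorem 1.** *In the independent model, (2) holds almost surely for every $\alpha>0$. If the rewards of band $n^*$ lie in an interval of length $b$ and $\alpha\ge2b^2$, then (2) also holds in expectation.*

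The second statement covers $\alpha=2$ with rewards in $[0,1]$, and the policy of [1] with rewards in $[0,1/\sqrt2]$. Its proof uses one estimate for the errors $D_k=\mu^*-\bar X_{n^*,k}$.

**Lemma 3.** *If $\alpha\ge2b^2$, then for every $m\ge1$*

$$\mathrm E\Big[\exp\Big(\frac1\alpha\sum_{k=1}^mD_k^2\Big)\Big]\le\big(e(m+1)\big)^{2/\alpha}.$$

*Proof:* Let $\xi_k=\mu^*-X_{n^*,k}$. Squaring $D_{k+1}=D_k+(\xi_{k+1}-D_k)/(k+1)$ gives

$$(k+1)D_{k+1}^2-kD_k^2=2D_k\xi_{k+1}-D_k^2+\frac{(\xi_{k+1}-D_k)^2}{k+1}.$$

Sum over $k\le m$ and use $|D_1|\le1$ and $|\xi_{k+1}-D_k|\le1$. After doubling and rearranging,

$$\sum_{k=1}^mD_k^2\le\sum_{k=1}^m\big(4D_k\xi_{k+1}-D_k^2\big)+2\ln\big(e(m+1)\big).$$

By Hoeffding's lemma with $\lambda=4D_k/\alpha$,

$$\mathrm E\big[e^{4D_k\xi_{k+1}/\alpha}\,\big|\,\xi_1,\dots,\xi_k\big]\le e^{2b^2D_k^2/\alpha^2}\le e^{D_k^2/\alpha}.$$

So $\exp\big(\alpha^{-1}\sum_{k\le m}(4D_k\xi_{k+1}-D_k^2)\big)$ is a supermartingale with mean at most 1, and the lemma follows. ∎

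*Proof of Theorem 1:* The first statement follows from Lemma 1 and the strong law of large numbers.

For the second, Hoeffding's inequality gives $\mathrm P\{K=m\}\le2Ne^{-2m\epsilon^2}$ for $m\ge2$. Since $|D_k|\le1$, we have $(D_k-\epsilon)_+^2\le(1-\epsilon)D_k^2$. Hence $H\le\frac{1-\epsilon}\alpha\sum_{k\le K}D_k^2$. Hölder's inequality and Lemma 3 now give

$$\mathrm E[Ke^H]\le\sum_{m\ge1}m\,\big(e(m+1)\big)^{2/\alpha}\,\mathrm P\{K=m\}^{\epsilon}<\infty,$$

which is (3). ∎

### C. Markovian Rewards

A restless chain is sensed at times that depend on its earlier rewards. A concentration inequality for consecutive states, such as the one quoted in [1], therefore does not apply to $\bar X_{n,k}$. The difficulty disappears if the estimate is refreshed less often.

For $j\ge0$, let *batch* $j$ of band $n$ consist of its sensings numbered $2^j,\dots,2^{j+1}-1$, and let $M_{n,j}$ be their average reward. The *batched policy* uses the latest completed batch in (1):

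$$Y_{n,k}=M_{n,j}\qquad\text{for }2^{j+1}-1\le k\le2^{j+2}-2.$$

Write $\operatorname{osc}f=\max f-\min f$, and choose $\Gamma>0$ with

$$\Gamma\ge\max_n\sum_{i\ge0}\operatorname{osc}(P_n^ir_n).$$

The series converge geometrically. For a two-state chain with second eigenvalue $\lambda$, the series equals $|r_n(0)-r_n(1)|/(1-|\lambda|)$.

**Theorem 2.** *In the Markovian model, the batched policy satisfies (2) almost surely for every $\alpha>0$, and in expectation if $\alpha\ge\Gamma^2$.*

*Proof:* Fix $n$ and $j\ge1$. Let $\mathcal F_j$ be generated by the entire paths of the other bands and by the path of band $n$ up to the end of its batch $j-1$. The index of band $n$ ignores the rewards of batch $j$ until that batch ends. The slots $t_1<\dots<t_{2^j}$ of the batch are therefore $\mathcal F_j$-measurable.

By the strong Markov property, the conditional mean of $\sum_l r_n(S_n(t_l))$ is within $\Gamma$ of $2^j\mu_n$. Reveal the states $S_n(t_l)$ one at a time. The $l$th increment of the resulting Doob martingale is $\sum_{i\ge l}(P_n^{t_i-t_l}r_n)(S_n(t_l))$ minus its conditional mean, so it is confined to an interval of length $\Gamma$. Hence, for either sign and all $u\ge0$,

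$$\mathrm P\big\{\pm(M_{n,j}-\mu_n)\ge u+2^{-j}\Gamma\,\big|\,\mathcal F_j\big\}\le\exp(-2^{j+1}u^2/\Gamma^2).\tag{4}$$

From now on let $j$ be so large that $2^{-j}\Gamma\le\epsilon/2$, and put $\delta_j=\exp(-2^{j-1}\epsilon^2/\Gamma^2)$. By (4), $\mathrm P\{|M_{n,j}-\mu_n|>\epsilon\}\le2\delta_j$. Thus $K$ has finite moments of all orders. As $\epsilon$ can be arbitrarily small, the estimates converge almost surely, and Lemma 1 gives the first statement.

Now let $\alpha\ge\Gamma^2$ and $n=n^*$. We have $H=\sum_jH_j$, where $H_j=2^{j+1}(\mu^*-\epsilon-M_{n^*,j})_+^2/\alpha$. The positive part here is at most 1, and $(v+\epsilon/2)^2\ge(1+\epsilon)v^2+\epsilon^2/4$ for $0\le v\le1$. So (4) with $u=v+\epsilon/2$ gives

$$\mathrm P\{H_j>h\mid\mathcal F_j\}\le\delta_je^{-(1+\epsilon)h},\qquad h\ge0.$$

With $p=1+\epsilon/2$, integration yields $\mathrm E[e^{pH_j}\mid\mathcal F_j]\le1+2p\delta_j/\epsilon$. The finitely many omitted $H_j$ are bounded and $\sum_j\delta_j<\infty$, so successive conditioning gives $\mathrm E[e^{pH}]<\infty$. Hölder's inequality then gives (3). ∎

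For i.i.d. rewards in $[0,1]$, (4) holds with $\Gamma=1$. Batching therefore also repairs the independent case while keeping $\alpha=1$.

For the unbatched policy we have the following partial result. Let $\mathcal L$ be the event that, from some time on, the sample mean of one band exceeds all the others by a fixed positive margin.

**Proposition 1.** *In the Markovian model with $Y_{n,k}=\bar X_{n,k}$, (2) holds almost surely on $\mathcal L$. Moreover, $\mathrm P(\mathcal L)=1$ if $\min P_{n^*}r_{n^*}>\max P_nr_n$ for all $n\ne n^*$.*

*Proof:* The paths of the other bands and the first $k$ sensed states of band $n$ determine $g_k=z_{n,k+1}-z_{n,k}$. The variables $X_{n,k+1}-(P_n^{g_k}r_n)(S_n(z_{n,k}))$ are therefore bounded martingale differences, and their averages tend to zero almost surely. The values of $P_n^{g_k}r_n$ lie between $\min P_nr_n$ and $\max P_nr_n$, which proves the second claim.

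On $\mathcal L$, (1) shows that the sensing times of each trailing band eventually grow at least geometrically. For such a band $g_k\to\infty$, and so $\bar X_{n,k}\to\mu_n$. The leading band misses only $O(\ln t)$ of the first $t$ slots, so its sample mean converges to its stationary mean by the ergodic theorem. Lemma 1 applies. ∎

## VI. A COUNTEREXAMPLE

**Theorem 3.** *Let $0<\alpha<2$, let $L\ge3$ be an integer, and let $0<\Delta\le1/(24\sqrt L)$. For two i.i.d. Bernoulli bands with means $1/2$ and $1/2-\Delta$, the sample mean policy satisfies*

$$\liminf_{t\to\infty}\frac{\ln\mathrm E[R(t)]}{\ln t}\ge1-\frac\alpha2\cdot\frac{\ln L+6}{\ln L-1}.\tag{5}$$

*Proof:* Consider the independent events

$$G=\big\{\bar X_{2,k}\ge\tfrac12-2\Delta\text{ for all }k\big\},$$

$$A_m=\big\{\bar X_{1,k}\le\tfrac12-\tfrac12\sqrt{m/k}+\Delta\text{ for }m\le k\le Lm\big\}.$$

The event $G$ says that a random walk with drift $\Delta>0$ never becomes negative, so $\mathrm P(G)>0$.

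On $G$, band 1 can win a slot only with an index of at least $1/2-2\Delta$. Using $(a-d)_+^2\ge a^2-2ad$ for $a,d\ge0$, we find that on $G\cap A_m$

$$\alpha\ln z_{1,Lm}\ge\sum_{k=m}^{Lm-1}\Big(\tfrac12\sqrt{m/k}-3\Delta\Big)_+^2\ge\frac m4\ln L-6\Delta m\sqrt L\ge\frac m4(\ln L-1).$$

Given a large $t$, take $m=\lceil4\alpha\ln t/(\ln L-1)\rceil$. Then $T_1(t)\le Lm$ on $G\cap A_m$, and so

$$\mathrm E[R(t)]\ge\Delta\,(t-Lm)\,\mathrm P(G)\,\mathrm P(A_m).\tag{6}$$

It remains to bound $\mathrm P(A_m)$ from below. Let $\mathrm Q$ be the law under which $X_{1,1},\dots,X_{1,Lm}$ are independent Bernoulli variables with means $(1-y_i)/2$, where

$$y_i=1\quad(i\le m),\qquad y_i=\sqrt m\,\big(\sqrt i-\sqrt{i-1}\big)\quad(i>m).$$

Under $\mathrm Q$ the mean of $\bar X_{1,k}$ is $\frac12-\frac12\sqrt{m/k}$ for $m\le k\le Lm$. By Hoeffding's inequality, $\mathrm Q(A_m)\ge1-Lm\,e^{-2m\Delta^2}\to1$.

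The Kullback–Leibler divergence of Bernoulli$((1-y)/2)$ from Bernoulli$(1/2)$ is

$$\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le\frac{y^2}2+\frac{y^4}5,$$

because the coefficients sum to $\ln2<0.7$. Since $y_{k+1}^2\le m/(4k)$ for $k\ge m$,

$$\mathrm{KL}(\mathrm Q\|\mathrm P)\le m\ln2+\sum_{k=m}^{Lm-1}\Big(\frac m{8k}+\frac{m^2}{80k^2}\Big)\le m\Big(\frac{\ln L}8+0.71\Big)+1.$$

The data processing inequality, applied to the indicator of $A_m$, gives

$$\mathrm Q(A_m)\ln\frac1{\mathrm P(A_m)}\le\mathrm{KL}(\mathrm Q\|\mathrm P)+\ln2.$$

Hence $\mathrm P(A_m)\ge e^{-m(\ln L+6)/8}$ for large $m$. Substituting this in (6) proves (5). ∎

For the policy of [1], take $\alpha=1$ and $L=10^4$. Bernoulli bands with means $0.5$ and $0.4996$ then have

$$\mathrm E[R(t)]\ge t^{0.07}\qquad\text{for all large }t.$$

Each of these bands is also an irreducible aperiodic two-state chain whose transition matrix has equal rows. The example therefore refutes the Markovian claim as well. It concerns small gaps, rare events and very long horizons, so it does not conflict with the simulations in [1].

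As $L\to\infty$, the right side of (5) tends to $1-\alpha/2$, which is $1/2$ for the original policy and is positive for every $\alpha<2$. By rescaling, the condition $\alpha\ge2b^2$ in Theorem 1 is sharp for every $b\in(0,1]$.

## VII. CONCLUSIONS

With i.i.d. rewards, the policy of [1] has logarithmic regret on almost every sample path, but its expected regret can be polynomial. Multiplying the confidence term by $\sqrt2$ restores the stated theorem, and no smaller factor does. With batch means, the same two deterministic lemmas cover restless finite-state chains. We have not determined whether the unbatched policy has logarithmic regret almost surely for every restless instance.

## REFERENCES

[1] J. Oksanen, V. Koivunen, and H. V. Poor, "A sensing policy based on confidence bounds and a restless multi-armed bandit model," arXiv:1211.4384, 2012.

[2] J. Oksanen and V. Koivunen, "An order optimal policy for exploiting idle spectrum in cognitive radio networks," *IEEE Trans. Signal Process.*, vol. 63, 2015; arXiv:1709.00237.

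[3] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, vol. 58, pp. 5588–5611, 2012.

[4] W. Cowan and M. N. Katehakis, "Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret," arXiv:1505.02865, 2015.

[5] L. Fan and P. W. Glynn, "The typical behavior of bandit algorithms," arXiv:2210.05660, 2022.

[6] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595, 2021.

[7] S. Grünewälder and A. Khaleghi, "Approximations of the restless bandit problem," arXiv:1702.06972, 2017.

[8] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[9] E. B. Elliott, "A simple exposition of some recently proved facts as to convergency," *J. London Math. Soc.*, vol. 1, pp. 93–96, 1926.

[10] G. H. Hardy, "Note on a theorem of Hilbert," *Math. Z.*, vol. 6, pp. 314–317, 1920.

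[11] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," arXiv:1510.03925, 2015.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
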